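# Minimax rates for VC classes under one-sided mixing via decoys and resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Abélès, Clerico and Neu proved generalization bounds under a one-sided mixing condition on the losses. For a class of $N$ classifiers, these bounds can require about $\log N$ observations, even when the VC dimension is bounded. We determine how much of this cost any learning algorithm can avoid on noiseless data. Our upper and lower bounds hold for every positive sequence of mixing coefficients, and agree up to factors polynomial in $\log n$ and $\log\log N$ in the sample size $n$ and the accuracy. Under geometric mixing with time constant $\tau$, the minimax test error is $\tau/n+\tau^2\log N/n^2$. Under algebraic mixing with exponent $r$, it is $(\log N)^{r/(1+2r)}n^{-r/(1+r)}$. The lower bound uses classes of VC dimension at most eight and also applies to improper learners.

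## 1 Introduction

When examples are independent, the amount of data needed to learn a class of classifiers is governed by its VC dimension, and the size of the class plays no role. This remains true for $\beta$-mixing data, where distant blocks of observations can be coupled with independent ones (Yu, 1994; Mohri and Rostamizadeh, 2008).

Abélès, Clerico and Neu (2024a) consider a condition that allows no such coupling. They ask only that the expected loss of each hypothesis, given the observations at least $d$ steps old, falls below its test error by at most $\phi_d$. By adding delays to the online-to-PAC conversion of Lugosi and Neu (2023), they bound the generalization error of every algorithm. For a class of $N$ hypotheses, their bound is of order $\phi_d+\sqrt{d\log N/n}$. On noiseless data, subsampling and a union bound give the faster rate $\phi_d+d\log N/n$.

Both guarantees are trivial unless $n$ exceeds $\log N$. For bounds that cover all algorithms at once this is to be expected. Uniform laws for martingales are governed by sequential complexities (Rakhlin et al., 2015), and the Littlestone dimension can be of order $\log N$ at VC dimension one. A well-chosen algorithm, however, might still attain the VC rate.

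We show that the best algorithm improves polynomially on $\log N$, and that a power of $\log N$ remains necessary. The table gives the rates at bounded VC dimension in the two cases studied by Abélès et al. (2024a), omitting powers of $\log n$.

| $\phi_d$ | Delayed online-to-PAC | Union bound, noiseless | Minimax rate, noiseless |
|---|---|---|---|
| $e^{-d/\tau}$ | $\sqrt{\tau\log N/n}$ | $\tau\log N/n$ | $\tau/n+\tau^2\log N/n^2$ |
| $d^{-r}$ | $(\log N/n)^{\frac r{1+2r}}$ | $(\log N/n)^{\frac r{1+r}}$ | $(\log N)^{\frac r{1+2r}}\,n^{-\frac r{1+r}}$ |

A fixed small error thus takes about $\tau\sqrt{\log N}$ observations in the first case and $(\log N)^{(1+r)/(1+2r)}$ in the second. To our knowledge, neither the upper nor the lower bounds were known.

Section 2 defines the setting and the quantity that determines the rates. Section 3 constructs the hard examples. Section 4 gives a matching algorithm and derives the last column of the table. Section 5 discusses related work.

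**Notation.** Logarithms are natural unless a base is shown. For weights $\nu$ on a finite set, $\nu(A)=\sum_{w\in A}\nu(w)$ and $\langle\nu,f\rangle=\sum_w\nu(w)f(w)$. Constants $c$ and $C$ may change from line to line and depend only on their subscripts.

## 2 Preliminaries

Let $\mathcal W$ be a finite class of functions from $\mathcal X$ to $\{0,1\}$, with loss $\ell(w,(x,y))=\mathbf 1\{w(x)\ne y\}$. The data form a stationary process $(Z_t)_{t\ge1}$ with marginal $\mu$. We write $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$. The test error of any classifier $f$ is $\mathcal L(f)=\mathbb E_{Z'\sim\mu}[\ell(f,Z')]$. Throughout, $(\phi_d)_{d\ge1}$ is a non-increasing sequence in $(0,1]$ that tends to zero.

**Assumption 1** (Abélès et al., 2024a). For all $w\in\mathcal W$ and $t,d\ge1$,
$$\mathbb E[\mathcal L(w)-\ell(w,Z_t)\mid\mathcal F_{t-d}]\le\phi_d .$$

Under this condition a bad hypothesis cannot predictably look good. A good hypothesis can predictably look bad, provided that this is rare for each fixed hypothesis. Both of our bounds rest on this asymmetry.

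We call a process *admissible* if it satisfies Assumption 1 and some $w\in\mathcal W$ has $\mathcal L(w)=0$. A learning algorithm knows $\mathcal W$ and $\phi$, may be randomized, and may output any classifier. Define
$$\eta_n=\min_{d\ge1}\Big(\phi_d+\frac dn\Big),\qquad D(\varepsilon)=\min\{d\ge1:\phi_d\le\varepsilon\},$$
$$\Phi(n,\varepsilon)=\frac{\varepsilon}{\eta_n}\left(\frac{\varepsilon n}{D(\varepsilon)}+\log\frac2{\phi_n}\right).$$
The union bound gives error $O(\varepsilon)$ when $\log N\le\varepsilon n/D(\varepsilon)$. We will see that the right threshold for VC classes is $\log N\approx\Phi(n,\varepsilon)$.

If $d$ attains the minimum in $\eta_n$ and $\eta_n\le\varepsilon\le1$, then
$$1\le D(\varepsilon)\le d\le n\eta_n\le n\varepsilon\le n.\tag{1}$$

## 3 Proving lower bounds via decoys

This section proves the following result.

**Theorem 1 (Lower bound).** *Let $\eta_n\le\varepsilon\le1/50$. There is a class $\mathcal W$ of VC dimension at most $8$, with*
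$$\log|\mathcal W|\le C\,\Phi(3n,10\varepsilon),$$
*such that every algorithm using $n$ observations has, on some admissible process, test error greater than $\varepsilon$ with probability greater than $1/20$.*

For algorithms that fit the training data, this is also a lower bound on the generalization error.

The class consists of two copies of the points of a graph. The data describe one binary search in each copy, and the learner cannot tell which search leads to the target and which to a decoy. Hypotheses that stay with the target through many steps of the search go unrefuted for a long time, so Assumption 1 forces their test error to be small. We therefore let the test error grow slowly with graph distance, over $R$ steps. Each step costs $O(H)$ bits of class size, where $H$ is the length of the search. The two factors of $\Phi$ correspond to $R$ and $H$.

We use the parameters
$$p=5\varepsilon,\qquad R=\lceil60p/\eta_n\rceil,\qquad b_1=D(2p),\qquad b_2=\lceil n\eta_n/2\rceil,$$
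$$H=\big\lceil80np/b_1+\log_2(4/\phi_{3n})\big\rceil,\qquad\Delta=2^H .$$
They satisfy $5p\le1/2$, $\Delta\ge4$ and, by (1), $b_1,b_2\le n$.

### 3.1 The hypothesis class

Take a $\Delta$-regular bipartite graph of girth at least $12R$, with at most $\Delta^{12R}$ vertices on each side (Appendix B). Call the vertices on one side *points* and those on the other side *hubs*, and let $P$ be the set of points.

At each hub, index the neighbours by the strings in $\{0,1\}^H$. A *cylinder* of depth $j\in\{0,\dots,H\}$ is the set of neighbours with a given prefix of length $j$. For a set $A$ of neighbours of a hub $h$, let $\overline A$ be the set of its other neighbours. For $\rho\in\{0,\dots,R-1\}$, put
$$T(h,A,\rho)=\{u\in P:\operatorname{dist}(h,u)\le2\rho+1,\text{ and the shortest path from $h$ to $u$ first enters }A\}.$$
The girth makes this path unique.

Let $\mathcal W=P\times\{0,1\}$. The instances are the subsets of $\mathcal W$ of the form $T\times\{c\}$ or $(P\setminus T)\times\{c\}$, where $c\in\{0,1\}$, $T=T(h,A,\rho)$, and $A$ or $\overline A$ is a cylinder. They include $\varnothing$ and $P\times\{1\}$. A hypothesis $w$ gives an instance $x$ the label $\mathbf 1\{w\in x\}$.

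**Lemma 2.** *The class $\mathcal W$ has VC dimension at most $8$.*

The proof is in Appendix A.1.

### 3.2 The data process

Fix a target $(u,a)\in\mathcal W$. Define $q_1,q_2$ by $1-(1-q_1)^{b_1}=5p$ and $1-(1-q_2)^{b_2}=5p/R$.

**Definition 3 (Decoy process).** At every time $t\in\mathbb Z$, draw the following, all independently:

- a *restart mark* with probability $1/(2n)$, a *test mark* with probability $q_1$, and a *repair mark* with probability $q_2$;
- an edge $(u_a,h_a)$, where $u_a=u$ and $h_a$ is a uniform neighbour of $u$;
- a uniform edge $(u_{1-a},h_{1-a})$ of the graph, called the *decoy*;
- a uniform *type* in $\{1,\dots,5\}$ and a uniform *radius* $\rho\in\{0,\dots,R-1\}$.

The *test window* is open at $t$ if $(t-b_1,t]$ contains a test mark. The *repair window* is open at $t$ if $(t-b_2,t]$ contains a repair mark. Let $s\le t$ be the time of the latest restart, and set
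$$j_t=1+\#\{\text{test marks in }(s-b_1,\,t-b_1]\}.$$
Time $t$ is *active* if $t-s<2n$ and $j_t\le H$. It then uses the edges drawn at time $s$, and $A_c$ denotes the cylinder of depth $j_t$ at $h_c$ that contains $u_c$. Otherwise $t$ is *idle* and uses its own edges. The instance $X_t$ is given by the table, and is $\varnothing$ in all other cases.

| Status | Type | Open window required | Instance |
|---|---|---|---|
| active | $1+c$, for $c\in\{0,1\}$ | test | $(P\setminus T(h_c,A_c,\rho))\times\{c\}$ |
| active | $3+c$, for $c\in\{0,1\}$ | test | $T(h_c,\overline{A_c},R-1)\times\{c\}$ |
| active | $5$ | repair | $T(h_a,\overline{\{u\}},R-1)\times\{a\}$ |
| idle | $1$ | test | $P\times\{1\}$ |
| idle | $2$ | test | $(P\setminus T(h_a,\{u\},\rho))\times\{a\}$ |

The observation $Z_t$ is $X_t$ together with the target's label.

The label is $a$ on $P\times\{1\}$ and $0$ on the other instances that occur. Each $Z_t$ is a fixed function of the variables drawn during $(t-3n,t]$, so the process is stationary and finitely dependent.

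**Lemma 4.** *For every target, the decoy process is admissible.*

The proof is in Appendix A.2.

*Proof of Theorem 1.* We have $|\mathcal W|\le2\Delta^{12R}$ and $R\le301\varepsilon/\eta_n$. Since $\eta_{3n}\le\eta_n$, it follows that $\log|\mathcal W|\le13RH\le C\Phi(3n,10\varepsilon)$.

Draw the target uniformly. Let $E$ be the intersection of three independent events.

1. There is a restart in $(-n,0]$ and none in $[1,n]$. This has probability $x(1-x)\ge1/5$, where $x=(1-\frac1{2n})^n\in[1/2,e^{-1/2}]$.
2. There are fewer than $H$ test marks in $(-n-b_1,n-b_1]$. Since $q_1\le-\log(1-5p)/b_1\le10p/b_1$, their expected number is at most $H/4$. So this event has probability at least $3/4$.
3. There is no repair mark in $(1-b_2,n]$. This interval is covered by at most $n/b_2+2$ windows of length $b_2$. So the event fails with probability at most $(2/\eta_n+2)\eta_n/12\le1/4$.

Thus $\mathbb P(E)\ge9/80$. On $E$, the times $1,\dots,n$ are all active and use the same two edges, and the repair window stays closed. Whatever the value of $a$, these two edges are independent and uniform, and independent of the marks, types and radii. The first two rows of the table do not otherwise involve $a$. Hence, given $E$, the sample is independent of $a$.

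The algorithm therefore mislabels $P\times\{1\}$ with probability at least $9/160>1/20$, and the same holds for some fixed target. A time is idle with probability at least $(1-\frac1{2n})^{2n}\ge1/4$, independently of its test window and type. So this instance has probability at least $p/4>\varepsilon$ under $\mu$. ∎

## 4 Matching upper bounds for VC classes

We now show that classes of the size used in Theorem 1 are essentially the smallest hard ones.

**Theorem 5 (Upper bound).** *Let $v\ge2$, $N\ge3$, $\delta\in(0,1)$ and $\eta_n\le\varepsilon\le1$, and suppose that*
$$\log N\le\Phi(n,\varepsilon).$$
*Put $J=\lceil3v\log\log N\rceil$. For every class $\mathcal W$ of size at most $N$ and VC dimension at most $v$, there is an algorithm that uses $3(J+1)n$ observations and returns $\widehat w\in\mathcal W$ such that, on every admissible process, with probability at least $1-\delta$,*
$$\mathcal L(\widehat w)\le C_{v,\delta}\,(J^2+\log n)\,\varepsilon .$$

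### 4.1 Shrinking the class by resampling

The algorithm reduces $\mathcal W$ to a short list and then minimizes the training error on that list. The difficulty is that the process may make exactly the listed hypotheses look bad. We prevent this by keeping weights whose expectations do not depend on the data.

Let $d$ attain the minimum in $\eta_n$, and set
$$m=\lceil n/d\rceil,\qquad I=\lceil2\varepsilon/\eta_n\rceil,\qquad\gamma=\frac\delta{30J},\qquad K=\begin{cases}1&\text{if }N^{1/I}\phi_n\le\eta_n,\\ \lceil N^{1/I}/\gamma^2\rceil&\text{otherwise.}\end{cases}$$
Let $t_j=3n(j-1)$. *Batch* $j$ consists of the times $t_j+n+id$ for $i=1,\dots,m$. By (1), it ends by time $t_{j+1}$.

**Definition 6 (Resampling algorithm).** Start with weights $\omega_0\equiv1$ on $\mathcal W$, and let $V_j$ denote the support of $\omega_j$. For $j=1,\dots,J$:

- Let $M=|V_{j-1}|$. Order $V_{j-1}$ so that the predicted label of each instance changes at most $c_vM^{1-2/(3v)}$ times along the order (Appendix B).
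- Cut the order into consecutive *cells* of size $\lceil KM^{1/(3v)}\rceil$, the last possibly smaller. A cell is *intact* if its members all make the same predictions on batch $j$.
- In each intact cell $Q$, draw $K$ members independently with probabilities proportional to $\omega_{j-1}$. Replace the weights on $Q$ by a weight of $\omega_{j-1}(Q)/K$ per draw. Leave the weights in the other cells unchanged.

Finally, let $\widehat{\mathcal L}$ be the average loss at the times $t_{J+1}+n+iD(\varepsilon)$, for $i=1,\dots,m'$ with $m'=\lceil n/D(\varepsilon)\rceil$. Return a minimizer $\widehat w$ of $\widehat{\mathcal L}$ over $V_J$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the algorithm's random seed, which is independent of the data sequence $Z$. Each resampling step is unbiased, so
$$\mathbb E[\omega_j(w)\mid Z]=1\quad\text{for all $j$ and $w$.}\tag{2}$$
This identity yields an averaged version of the inequality missing from Assumption 1.

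**Lemma 7.** *Let $0\le\nu\le\omega_{j-1}$ be $\mathcal H_{t_j}$-measurable weights that vanish outside a deterministic set $A$.*

*(a) For $j\le J+1$ and $t\ge t_j+n$, we have $\mathbb E\langle\nu,\ell(\cdot,Z_t)-\mathcal L\rangle\le|A|\phi_n$.*

*(b) Let $j\le J$ and $\alpha>0$. Suppose that, in round $j$, the cell of each $w$ in the support of $\nu$ contains some $w'$ with $\mathcal L(w')\ge\mathcal L(w)+\alpha$. Then the expected $\nu$-weight of the intact cells is at most*
$$\big(\eta_n\,\mathbb E\nu(\mathcal W)+|A|\phi_n\big)/\alpha .$$

*Proof.* (a) The variable $U(w)=\mathbb E[\ell(w,Z_t)\mid\mathcal F_{t_j}]-\mathcal L(w)+\phi_n$ is nonnegative by Assumption 1, and has mean $\phi_n$ by stationarity. By (2), the left side is at most $\sum_{w\in A}\mathbb E[\omega_{j-1}(w)U(w)]=|A|\phi_n$.

(b) Let $w'$ be the first suitable member of the cell of $w$. Let $\nu^{(i)}$ be the restriction of $\nu$ to those $w$ that agree with $w'$ on the first $i$ points of the batch, and let $x_i=\mathbb E\nu^{(i)}(\mathcal W)$. Write $t$ for the time of the $i$th point, so that $\nu^{(i-1)}$ is $\mathcal H_{t-d}$-measurable. Put
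$$Y(w)=\mathbb E[\ell(w,Z_t)\mid\mathcal F_{t-d}]-\mathcal L(w)+\phi_d\ge0 .$$
Given $\mathcal H_{t-d}$, the probability that $w$ and $w'$ disagree at time $t$ is at least the difference of their expected losses, which is at least $\alpha-Y(w)$. Using (a),
$$x_{i-1}-x_i\ge\alpha x_{i-1}-\mathbb E\langle\nu,Y\rangle\ge\alpha x_m-\phi_dx_0-|A|\phi_n .$$
Averaging over $i$ gives $\alpha x_m\le(1/m+\phi_d)x_0+|A|\phi_n$, and $1/m+\phi_d\le\eta_n$. All the $\nu$-weight in intact cells is counted by $\nu^{(m)}$. ∎

We apply the lemma at a level of test error where the class grows slowly. Let $\alpha=\eta_n/\gamma$. The nested sets $\{\mathcal L\le iJ\alpha\}$, for $i=0,\dots,I$, have sizes between $1$ and $N$. Hence two consecutive ones, $G=\{\mathcal L\le\lambda\}$ and $G'=\{\mathcal L\le\lambda+J\alpha\}$, satisfy
$$|G'|\le N^{1/I}|G|,\qquad\lambda+J\alpha\le IJ\alpha\le90J^2\varepsilon/\delta.\tag{3}$$
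These sets are deterministic and enter only the analysis. Let $A=G'$ if $K=1$, and $A=G$ otherwise. Since $\phi_n\le\phi_d\le\eta_n$, in both cases
$$|A|\phi_n\le\eta_n|G|.\tag{4}$$

**Lemma 8.** *There are $\mathcal H_{t_{J+1}}$-measurable weights $0\le\nu\le\omega_J$, vanishing outside $A$, such that $\mathbb E\nu(\mathcal W)\le|G|$ and $\mathbb P(\nu(\mathcal W)<|G|/2)\le\delta/3$.*

The proof is in Appendix A.3.

*Proof of Theorem 5.* We first bound the size of the list. Let $\kappa=\varepsilon n/D(\varepsilon)$, which is at least $1$ by (1), and let $g=(\log N)/I$. The hypothesis gives $2g\le\kappa+\log(2/\phi_n)$. If $K>1$, then $e^g\phi_n>\eta_n\ge1/n$, and so $g\le\kappa+\log(2n)$. In both cases,
$$\log K\le\kappa+\log(4n/\gamma^2).$$

In a round that starts with $M$ hypotheses, the intact cells keep at most $M^{1-1/(3v)}+K$ of them. At most $mc_vM^{1-2/(3v)}$ cells are not intact, and each has at most $2KM^{1/(3v)}$ members. Thus $|V_j|\le C_vnK|V_{j-1}|^{1-1/(3v)}$. Iterating,
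$$\log|V_J|\le e^{-J/(3v)}\log N+3v\log(C_vnK)\le C_v\big(\kappa+\log(n/\gamma)\big).\tag{5}$$

Next, take $\nu$ from Lemma 8. Lemma 7(a), (3) and (4) give $\mathbb E\langle\nu,\widehat{\mathcal L}\rangle\le91J^2\varepsilon|G|/\delta$. By Markov's inequality and Lemma 8, with probability at least $1-2\delta/3$,
$$\widehat{\mathcal L}(\widehat w)\le\langle\nu,\widehat{\mathcal L}\rangle/\nu(\mathcal W)\le546J^2\varepsilon/\delta^2 .$$

Finally, $e^{-\ell}\le1-\ell/2$ for $\ell\in\{0,1\}$, so Assumption 1 gives
$$\mathbb E\big[e^{-\ell(w,Z_t)}\mid\mathcal H_{t-D(\varepsilon)}\big]\le e^{-(\mathcal L(w)-\varepsilon)/2}.$$
We iterate this over the last $m'$ points, conditionally on $\mathcal H_{t_{J+1}}$, and apply Markov's inequality and a union bound. With probability at least $1-\delta/3$, every $w\in V_J$ satisfies
$$\mathcal L(w)\le\varepsilon+2\widehat{\mathcal L}(w)+\frac{2\log(3|V_J|/\delta)}{m'} .$$
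Since $m'\ge\kappa/\varepsilon$ and $\kappa\ge1$, the claim follows from (5). ∎

### 4.2 Geometric and algebraic mixing

Fix $v\ge8$. Let $\varepsilon^*(n,N)$ be the infimum of the $\varepsilon$ with the following property. Every class of size at most $N$ and VC dimension at most $v$ admits an algorithm that, from $n$ observations of any admissible process, attains test error at most $\varepsilon$ with probability at least $19/20$. We write $\asymp$ for equality up to a power of $\log n$ and a constant depending only on $v$ and $r$.

**Corollary 9.** *Let $n,N\ge3$. If $\phi_d=e^{-d/\tau}$ with $\tau\ge1$, then*
$$\varepsilon^*(n,N)\asymp\min\Big\{1,\ \frac\tau n+\frac{\tau^2\log N}{n^2}\Big\}.$$
*If $\phi_d=d^{-r}$ with $r>0$, then*
$$\varepsilon^*(n,N)\asymp\min\Big\{1,\ (\log N)^{\frac r{1+2r}}\,n^{-\frac r{1+r}}\Big\}.$$

The calculation is in Appendix A.4. The two rates come from different terms of $\Phi$. Under algebraic mixing the term $\log(2/\phi_n)$ contributes only logarithms, while under geometric mixing it dominates. So the minimax rate is sensitive to coefficients far below $1/n$, whose exact values are negligible in the delayed online-to-PAC bound.

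## 5 Conclusion

We have located the class size at which a VC class stops being learnable from $n$ noiseless observations under Assumption 1. In particular, the regret term of Abélès et al. (2024a) cannot be replaced by a VC-type term, whichever interpolating algorithm is used. Its dependence on $\log N$ can nevertheless be beaten by a suitable algorithm. The related conversions of Chatterjee et al. (2024) and Abélès et al. (2024b) also give upper bounds in terms of regret, and do not address this minimax question.

The closest negative results we know of concern more general processes. Rakhlin et al. (2015) characterize uniform martingale convergence, whose failure does not by itself preclude learning. Dawid and Tewari (2020) show that learnability under arbitrary stochastic processes is equivalent to online learnability. Their conditional risks may vary freely in time, whereas ours are tied to a fixed test error.

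Several ingredients are borrowed. The binary searches adapt the threshold example of online learning (Littlestone, 1988). Sparsifying a set system by means of low crossing numbers goes back to Matoušek, Welzl and Wernisch (1993). The resampling step is the multinomial one used in particle filters, and the choice of $G$ is a region-growing argument (Leighton and Rao, 1999).

We have not optimized the logarithmic factors, the dependence on $v$ and $\delta$, or the constant eight. The minimax excess risk for noisy labels is not determined here.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 2

Suppose that nine instances are shattered, and let $T_i=T(h_i,A_i,\rho_i)$ be the sets defining them. The instances share a member, so they lie in one copy $P\times\{c\}$. The other copy contributes only the all-zero pattern. The points must therefore realize at least $511$ membership patterns on $T_1,\dots,T_9$.

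In particular, each $T_i$ meets $T_1$, so $\operatorname{dist}(h_1,h_i)\le4R-2$. Every ball of radius $2R-1$ around an $h_i$ then lies in the ball of radius $6R-3$ around $h_1$. By the girth condition, this larger ball induces a tree. On the points of the tree, $T_i=B_i\cap S_i$, where $B_i$ is a ball in the tree and $S_i$ consists of the points whose path from $h_i$ first enters $A_i$.

No three balls in a tree realize all eight patterns. To see this, let $o$ be the median of their centres, and let $s_i$ be the $i$th radius minus the distance from $o$ to the $i$th centre. Say $s_1$ is the largest. A vertex in the second and third balls reaches one of their centres through $o$. It is therefore within distance $s_1$ of $o$, and lies in the first ball. By Sauer's lemma, the $B_i$ realize at most $1+9+36=46$ patterns.

No two of the $S_i$ realize all four patterns. If $h_i=h_j$, this holds because cylinders are nested or disjoint. If $h_i\ne h_j$, every point lies in the branch of $h_i$ that contains $h_j$, or in the branch of $h_j$ that contains $h_i$. Membership in $S_i$ is constant on the first branch, and membership in $S_j$ is constant on the second, so one pattern is missing. By Sauer's lemma, the $S_i$ realize at most $10$ patterns.

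Points outside the tree belong to no $T_i$. There are thus at most $46\cdot10+1<511$ patterns, a contradiction. ∎

### A.2 Proof of Lemma 4

The target has zero loss, so it remains to check Assumption 1. Fix $w=(u',c)$ and a time $t$, and define
$$f(w)=\begin{cases}\dfrac pR\min\{\operatorname{dist}(u,u')/2,\ R\}&\text{if }c=a,\\[4pt] p&\text{if }c\ne a.\end{cases}$$
We show that $f(w)$ is nearly an upper bound on $\mathcal L(w)$ and nearly a lower bound on the conditional loss.

The *state* at $t$ consists of its status, the edges in use and, if $t$ is active, $j_t$. The two windows, the type and the radius at $t$ are independent of the state. Given the state, each applicable test instance is thus selected with probability $p$, and the repair instance with probability $p/R$.

Call $w$ *exposed* in either of two cases:

- $c=a$ and $u'\in T(h_a,\overline{\{u\}},R-1)$;
- $c\ne a$, time $t$ is active, and $\operatorname{dist}(h_c,u')\le2R-1$.

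**Step 1: if $w$ is not exposed, its expected loss given the state is $f(w)$.** If $c\ne a$, then $w$ errs on exactly one test type: type $1+c$ when $t$ is active, and type $1$ when it is idle. Its expected loss is $p$.

If $c=a$, then $w$ can err only on type $1+a$ when $t$ is active, and on type $2$ when it is idle. If $\operatorname{dist}(h_a,u')>2R-1$, it errs for every $\rho$, and $\operatorname{dist}(u,u')\ge2R$. Otherwise the path from $h_a$ to $u'$ passes through $u$, and $w$ errs exactly when $\rho<\operatorname{dist}(u,u')/2$. Both cases give $f(w)$.

**Step 2: $w$ is exposed with probability at most $1/\Delta$.** Condition on the marks, which leaves the law of the edges in use unchanged. If $c=a$, exposure gives a path from $u$ to $u'$ of length at most $2R$ whose first step is $h_a$. By the girth condition, at most one of the $\Delta$ neighbours of $u$ allows this.

If $c\ne a$, the hub $h_c$ is uniform. There are $\sum_{i=0}^{R-1}\Delta(\Delta-1)^{2i}$ hubs within distance $2R-1$ of $u'$, and $\Delta(\Delta-1)^{2R}$ hubs at distance $2R+1$. The ratio is at most $1/(\Delta(\Delta-2))\le1/\Delta$.

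Steps 1 and 2 give
$$\mathcal L(w)\le f(w)+1/\Delta.\tag{6}$$

**Step 3: for $d\ge b_1$,**
$$\mathbb E[\ell(w,Z_t)\mid\mathcal F_{t-d}]\ge f(w)-\frac pR\,\mathbf 1\{d<b_2\}.\tag{7}$$
The test window, type and radius at $t$ are independent of the pair formed by the state and $\mathcal F_{t-d}$. If $d\ge b_2$, so is the repair window.

Suppose first that $c=a$, and condition on that pair. If $w$ is not exposed, Step 1 applies. If $w$ is exposed and $t$ is idle, its expected loss is $p\ge f(w)$. If $w$ is exposed and $t$ is active, write $\operatorname{dist}(h_a,u')=2i+1$, so that $f(w)\le p(i+1)/R$. Then $w$ errs on type $1+a$ whenever $\rho<i$, which contributes $pi/R$. It also errs on the repair instance, which contributes $p/R$ when $d\ge b_2$.

Suppose now that $c\ne a$. Let $\mathcal G$ contain all the underlying variables except the type at $t$ and, if $t$ is active, bits $j_t,\dots,H$ of the string of the decoy point at its hub. These bits are uniform given $\mathcal G$.

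We claim that $\mathcal F_{t-d}\subseteq\mathcal G$. An observation at a time $t'\le t-b_1$ uses this decoy point only if $t'\ge s$ and the test window is open at $t'$. In that case a test mark lies in $(t'-b_1,t']$. This mark is counted in $j_t$ and not in $j_{t'}$, so $Z_{t'}$ uses only the first $j_{t'}<j_t$ bits. This proves the claim.

Condition on $\mathcal G$, and suppose that the test window is open at $t$. If $w$ is not exposed, it errs on one of the five types. If $w$ is exposed, the path from $h_c$ to $u'$ first enters $\overline{A_c}$ with probability at least $1/2$, and then $w$ errs on both types $1+c$ and $3+c$. Either way its expected loss is at least $1/5$. Given $\mathcal F_{t-d}$, the window is open with probability $5p$, which proves (7).

**Step 4: comparison with $\phi_d$.** For $d\ge3n$, the variable $Z_t$ is independent of $\mathcal F_{t-d}$. For $d<3n$, we have $1/\Delta\le\phi_d/2$. By (6), (7) and $f\le p$,
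$$\mathcal L(w)-\mathbb E[\ell(w,Z_t)\mid\mathcal F_{t-d}]\le\frac{\phi_d}2+\begin{cases}p&\text{if }d<b_1,\\ p/R&\text{if }b_1\le d<b_2,\\0&\text{otherwise.}\end{cases}$$
If $d<b_1$, then $\phi_d>2p$. If $d<b_2$, then $\phi_d\ge\eta_n-d/n>\eta_n/2\ge2p/R$. So the right side is at most $\phi_d$. ∎

### A.3 Proof of Lemma 8

**The case $K=1$.** Let $G_j=\{\mathcal L\le\lambda+j\alpha\}$, so that $G_0=G$ and $G_J=G'=A$. Let $\nu_j$ be the restriction of $\omega_j$ to $G_j$, scaled down if necessary to have total weight $y_j=\min\{|G|,\omega_j(G_j)\}$.

Let $e_j$ be the $\nu_{j-1}$-weight of the intact cells of round $j$ that are not contained in $G_j$. Apply Lemma 7(b) to the restriction of $\nu_{j-1}$ to all cells not contained in $G_j$. With (4), this gives $\mathbb Ee_j\le2\gamma|G|$.

Cells that are not intact keep their weights, and intact cells inside $G_j$ keep their total weight inside $G_j$. Hence $y_j\ge y_{j-1}-e_j$. Since $y_0=|G|$, the nonnegative variable $|G|-y_J$ has mean at most $2J\gamma|G|$. Markov's inequality gives $\mathbb P(y_J<|G|/2)\le4J\gamma\le\delta/3$, and we take $\nu=\nu_J$.

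**The case $K>1$.** Let $\nu_j$ be the restriction of $\omega_j$ to $G=A$, and let $y_j=\omega_j(G)$. By (2), $\mathbb Ey_j=|G|$.

Condition on the data and the earlier rounds. For an intact cell $Q$, the new weight $\omega_j(Q\cap G)$ is a scaled binomial variable. Its mean is $\omega_{j-1}(Q\cap G)$, and its variance is at most $\omega_{j-1}(Q)\,\omega_{j-1}(Q\cap G)/K$. Its expected absolute change is therefore at most
$$\min\Big\{\sqrt{\omega_{j-1}(Q)\,\omega_{j-1}(Q\cap G)/K},\ \ 2\omega_{j-1}(Q\cap G)\Big\}.$$

For intact cells contained in $G'$ we use the first bound. By Cauchy–Schwarz, (2) and (3), their total contribution has expectation at most
$$\mathbb E\sqrt{\omega_{j-1}(G')\,\omega_{j-1}(G)/K}\le\sqrt{|G'||G|/K}\le\gamma|G| .$$
For the other intact cells we use the second bound. Apply Lemma 7(b) to the restriction of $\nu_{j-1}$ to the cells not contained in $G'$. With (4), it bounds their expected contribution by $4\gamma|G|$.

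Thus $\mathbb E|y_j-y_{j-1}|\le5\gamma|G|$. Summing over $j$ and applying Markov's inequality gives $\mathbb P(y_J<|G|/2)\le10J\gamma=\delta/3$. We again take $\nu=\nu_J$. ∎

### A.4 Proof of Corollary 9

We first show that $\varepsilon^*(n,N)\ge\eta/12$, where $\eta=\min\{\eta_n,1/2\}$. Take two hypotheses that differ on a single instance. Let $b=\lceil n\eta/2\rceil$, and place i.i.d. marks so that a window of length $b$ contains one with probability $\eta/12$. Show the distinguishing instance at time $t$ if $(t-b,t]$ contains a mark, and a fixed other instance otherwise.

Either hypothesis, used as the target, gives an admissible process: $\phi_d>\eta/2$ for $d<b$, and $Z_t$ is independent of $\mathcal F_{t-d}$ for $d\ge b$. As in the proof of Theorem 1, the distinguishing instance is absent from the sample with probability at least $3/4$. For one of the two targets, it is then mislabelled with probability at least $3/8$ overall.

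We now estimate $\Phi$. In the geometric case,
$$c\min\{1,\tau/n\}\le\eta_n\le C\tau\log n/n,\qquad\Phi(n,\varepsilon)\ge\frac{\varepsilon n}{\eta_n\tau}.$$
For $n\ge\tau$ and $\varepsilon\le1/50$, we also have $D(10\varepsilon)\ge\tau$, and hence $\Phi(3n,10\varepsilon)\le C\varepsilon n^2/\tau^2$.

In the algebraic case, $\eta_n$ is within constant factors of $n^{-r/(1+r)}$, and $D(\varepsilon)=\lceil\varepsilon^{-1/r}\rceil$. For $\eta_n\le\varepsilon\le1$, this gives
$$c_r(\varepsilon/\eta_n)^{2+1/r}\le\Phi(n,\varepsilon)\le C_r(\varepsilon/\eta_n)^{2+1/r}\log n .$$

For the lower bounds, let $\varepsilon$ be the minimum of $1/50$ and, respectively, $c\tau^2\log N/n^2$ or $c_r\eta_n(\log N/\log n)^{r/(1+2r)}$. If $\varepsilon\ge\eta_n$, Theorem 1 gives $\varepsilon^*\ge\varepsilon$. Combined with $\varepsilon^*\ge\eta/12$, this proves both lower bounds.

The upper bounds are trivial if $\log N>n^2$. Otherwise $J\le C_v\log n$. Apply Theorem 5 with $\delta=1/20$ and with $n_0=\lfloor n/(3J+3)\rfloor$ in place of $n$. Take $\varepsilon=\eta_{n_0}(1+\tau\log N/n_0)$ in the geometric case, and $\varepsilon=C_r\eta_{n_0}(\log N)^{r/(1+2r)}$ in the algebraic case. If $n_0<3$ or $\varepsilon>1$, the bound $\varepsilon^*\le1$ suffices. ∎

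## Appendix B. Combinatorial tools and results

**Sauer's lemma** (Sauer, 1972). A set of binary vectors of length $k$ that shatters no $v+1$ coordinates has at most $\sum_{i=0}^v\binom ki\le(k+1)^v$ elements.

**Graphs of large girth** (Erdős and Sachs, 1963). For all integers $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices.

The bipartite double cover of such a graph is $\Delta$-regular, has girth at least $g$, and has at most $\Delta^g$ vertices on each side. Section 3.1 uses $g=12R$.

**Paths with low crossing number** (Chazelle and Welzl, 1989). Let $v\ge2$. Consider a family of subsets of an $M$-element set, any $k$ of which split that set into at most $(k+1)^v$ classes. Then the elements can be ordered so that the indicator of each subset changes value at most $C_vM^{1-1/v}\log(2M)$ times.

Definition 6 applies this to the subsets $\{w\in V_{j-1}:w(x)=1\}$ for $x\in\mathcal X$. The hypothesis holds by Sauer's lemma, and the resulting bound is at most $c_vM^{1-2/(3v)}$.
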